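# Undecidability of the Bethe prediction on locally tree-like graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be the law of a unimodular Galton–Watson tree whose degree distribution is rational, nonconstant and supported on $\{3,\dots,\Delta\}$. We consider homogeneous pairwise factor models with strictly positive rational weights, on finite alphabets of arbitrary size, along graph sequences converging locally to $\mu$. We prove that no algorithm decides from the weights whether the free energy density exists along every such sequence, or whether it equals the Bethe prediction along every such sequence. The largest limiting free energy cannot be computed to within an additive error of one.

The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. These tests measure frequencies of short cycles. We show that a factor model can measure the same frequencies on graphs that have almost no short cycles.

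## 1. Introduction

A *specification* on a finite alphabet $\mathscr X$ is a pair $\underline\psi=(\psi,\bar\psi)$, where $\psi:\mathscr X^2\to(0,\infty)$ is symmetric and $\bar\psi:\mathscr X\to(0,\infty)$. It is *rational* if all its values are. On a finite graph $G=(V,E)$ it defines the *factor model*

$$\nu_G(\underline\sigma)=\frac1{Z_G}\prod_{(ij)\in E}\psi(\sigma_i,\sigma_j)\prod_{i\in V}\bar\psi(\sigma_i),\qquad \underline\sigma\in\mathscr X^V,\tag{1.1}$$

with free energy per vertex $\phi(G)=|V|^{-1}\log Z_G$.

When $G_n$ converges locally to a random tree, the cavity method proposes a value for $\lim_n\mathbb E\phi(G_n)$ in terms of the tree alone. Dembo, Montanari and Sun [DMS] formulated this *Bethe prediction* for arbitrary unimodular trees. They proved it along every convergent sequence in regimes of Gibbs uniqueness, subject to regularity conditions, and, extending [DM], for the ferromagnetic Ising model. It has since been proved for the ferromagnetic Potts model when the limit is a regular tree [DMSS, BBC, CH], for two-spin models on bipartite regular graphs [SS], and for symmetric concave binary interactions on biregular factor graphs [Me]. Montanari and Ren [MR] treat Ising models under a spectral condition.

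The prediction can also fail. At large fugacity the hard-core model distinguishes bipartite regular graphs of large girth from random regular graphs. A related example, in the language of sofic entropy, appears in [ABL]. One would therefore like a criterion, in terms of $\underline\psi$ and the tree, which says exactly when the prediction holds along every sequence. Where it fails, one would like a formula for the extreme values of the free energy. We show that there is no effective criterion and no effective formula for the largest value. This is so already for the local limit of a random graph with half of its vertices of degree three and half of degree four.

Undecidability is familiar for models on $\mathbb Z^2$, where it comes from tilings [Be, CPW]. That mechanism uses the squares of the lattice and is not available on a tree. Moreover, the free energy density of a positive rational specification on $\mathbb Z^d$ always exists and is computable, because boundary effects are negligible. The closest earlier result is the disproof of the Aldous–Lyons conjecture [BCLV, BCV], which shows that one cannot compute the optimal frequency of prescribed patterns of short cycles in finite graphs. We use that theorem. In our problem, however, all local statistics are fixed in advance and there are asymptotically no short cycles. The work of this paper is to make the free energy respond to cycles that are absent from the graph.

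### 1.1. Local weak convergence and the Bethe prediction

Throughout, $p=(p_k)$ is a fixed probability distribution on $\{3,\dots,\Delta\}$ with rational entries, which is not a point mass. Let $\hat p_k\propto kp_k$. We write $\mu$ for the law of the rooted tree $(T,o)$ with independent degrees, of law $p$ at the root and $\hat p$ elsewhere. This law is unimodular, that is, it obeys the mass-transport principle [AL].

For possibly random graphs $G_n$ with deterministic sizes tending to infinity, $G_n\to_{lwc}\mu$ means two things. Each ball around a uniform vertex converges in law to the corresponding ball of $T$, and the degree of that vertex is uniformly integrable.

We recall the definitions of [DMS]. The *local polytope* $\mathcal H_{\rm loc}$ consists of the measurable, isomorphism-invariant assignments of a law $\mathbf h_{xy}$ on $\mathscr X^2$ to each directed edge of $T$ such that $\mathbf h_{yx}$ is the transpose of $\mathbf h_{xy}$, and the first marginal $\bar h_x$ does not depend on $y$. With $H$ denoting entropy, the *Bethe functional* is

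$$\Phi_\mu(\mathbf h)=\mathbb E_\mu\Big[\langle\log\bar\psi\rangle_{\bar h_o}-(\deg o-1)H(\bar h_o)+\frac12\sum_{j\in\partial o}\big\{\langle\log\psi\rangle_{\mathbf h_{oj}}+H(\mathbf h_{oj})\big\}\Big].\tag{1.2}$$

A *Bethe fixed point* is a measurable, isomorphism-invariant family of messages satisfying

$$h_{x\to y}(\sigma)\propto\bar\psi(\sigma)\prod_{v\in\partial x\setminus y}\sum_{\sigma'}\psi(\sigma,\sigma')h_{v\to x}(\sigma').\tag{1.3}$$

It defines the point $\mathbf h_{xy}(\sigma,\sigma')\propto\psi(\sigma,\sigma')h_{x\to y}(\sigma)h_{y\to x}(\sigma')$ of $\mathcal H_{\rm loc}$. At this point, by [DMS, Lemma 3.1],

$$\Phi_\mu(\mathbf h)=\mathbb E_\mu\Big[\Phi^{\rm vx}-\frac12\sum_{j\in\partial o}\Phi^{(oj)}\Big],\tag{1.4}$$

where

$$\Phi^{\rm vx}=\log\sum_\sigma\bar\psi(\sigma)\prod_{j\in\partial o}\sum_{\sigma'}\psi(\sigma,\sigma')h_{j\to o}(\sigma'),\qquad \Phi^{(oj)}=\log\sum_{\sigma,\sigma'}\psi(\sigma,\sigma')h_{o\to j}(\sigma)h_{j\to o}(\sigma').$$

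The *Bethe prediction* $\Phi^{\rm Bethe}_\mu$ is the supremum of (1.4) over fixed points.

**Definition 1.1.** A specification is *Bethe exact* if $\mathbb E\phi(G_n)\to\Phi_\mu^{\rm Bethe}$ for every sequence $G_n\to_{lwc}\mu$.

### 1.2. Undecidability

**Theorem 1.2.** *Let $p$ be rational, nonconstant and supported on $\{3,\dots,\Delta\}$. There is an algorithm which takes a Turing machine and returns a rational specification with the following properties.*

*(a) If the machine does not halt, the specification is Bethe exact, and $\Phi_\mu^{\rm Bethe}=\max_{\mathcal H_{\rm loc}}\Phi_\mu$.*

*(b) If the machine halts, there are two deterministic sequences converging locally to $\mu$ along which $\phi$ has limits differing by at least $2$.*

*Hence Bethe exactness is undecidable. It is also undecidable whether $\mathbb E\phi(G_n)$ converges for every $G_n\to_{lwc}\mu$.*

Let $\phi^+(\underline\psi)$ be the supremum of $\limsup_n\mathbb E\phi(G_n)$ over all $G_n\to_{lwc}\mu$.

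**Corollary 1.3.** *For $p$ as above, no algorithm computes $\phi^+(\underline\psi)$ to within an additive error of $1$ for every rational specification.*

Thus $\phi^+$ is not given by any variational formula that can be evaluated to arbitrary accuracy, with or without replica symmetry breaking.

**Remark 1.4.** The alphabet in Theorem 1.2 depends on the machine. The theorem concerns all sequences with limit $\mu$, and does not address convergence along uniformly random graphs. The proof uses the irregularity of the tree to tell the neighbors of a vertex apart. We do not know whether the result holds for the regular tree.

### 1.3. Subgroup tests

**Definition 1.5** ([BCLV]). A *subgroup test* $\mathsf T$ consists of a finite set $A_0$, a finite set $\mathcal W$ of words in the free group on $A_0$, and a function $f:2^{\mathcal W}\to[0,1]\cap\mathbb Q$. For an action $\pi$ of this group on $[N]$, put

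$$\operatorname{val}(\pi)=\frac1N\sum_{i=1}^N f\big(\{w\in\mathcal W:\pi(w)i=i\}\big).$$

The *sofic value* $\operatorname{val}(\mathsf T)$ is the supremum over all $N$ and $\pi$.

**Theorem 1.6** ([BCLV, BCV]). *There is an algorithm which takes a Turing machine and returns a test $\mathsf T$ and a rational $\delta>0$, such that $\operatorname{val}(\mathsf T)=1$ if the machine halts and $\operatorname{val}(\mathsf T)\le1-\delta$ otherwise.*

Our main technical result is the following reduction, whose proof does not use Theorem 1.6.

**Theorem 1.7.** *Let $p$ be as in Theorem 1.2. From a test $\mathsf T$ and rationals $\alpha$ and $\delta>0$, one can compute a rational specification, and a real number $\phi_0$ to any accuracy, such that the following hold.*

*(a) If $\operatorname{val}(\mathsf T)\le\alpha$, the specification is Bethe exact, and $\Phi_\mu^{\rm Bethe}=\max_{\mathcal H_{\rm loc}}\Phi_\mu\le\phi_0+1$.*

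*(b) If $\operatorname{val}(\mathsf T)\ge\alpha+\delta$, there are deterministic $G_n,G_n'\to_{lwc}\mu$ with $\lim\phi(G_n)\ge\phi_0+4$ and $\lim\phi(G'_n)\le\phi_0+2$.*

Theorem 1.2 and Corollary 1.3 follow by taking $\alpha=1-\delta$ in Theorem 1.6. In case (b), interlacing the two sequences gives one along which $\phi$ does not converge.

The idea of the reduction is as follows. A network implements a permutation by carrying values along edges, so the relations satisfied by the permutations appear as cycles of the network. We replace each permutation matrix by a sum over $\mathbb F_2$ of boundedly many other permutation matrices. The summands form a graph of large girth, yet their sum differs from the original matrix by a matrix of small rank, and so carries almost the same information. An arbitrary graph with the same local structure implements some other linear maps. We add spins whose entropy penalizes every linear map that is far from a permutation.

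### Outline of the paper

- Section 2 constructs the sums of permutation matrices.
- Section 3 encodes a subgroup test in a partition function and bounds it uniformly over all linear maps.
- Section 4 converts this into a homogeneous pairwise specification and proves a Peierls bound.
- Section 5 proves Theorem 1.7.

## 2. Sparse matrices of small rank

**Proposition 2.1.** *From a rational $\varepsilon>0$ one can compute an integer $q\ge4$ with the following property. For every finite set $A$ and every $\ell\ge1$, there are a finite set $\Omega$ and permutation matrices $R_{s,l}$ on $\Omega$, for $s\in A$ and $1\le l<q$, such that:*

*(i) no nonempty reduced word of length at most $\ell$ in the $R_{s,l}^{\pm1}$ has a fixed point;*

*(ii) for each $s$, the matrix $I+\sum_lR_{s,l}$ has rank at most $\varepsilon|\Omega|$ over $\mathbb F_2$.*

Positive characteristic is essential: in characteristic zero, normalized ranks along residual towers are governed by Lück's approximation theorem [Lü]. The proof uses Frobenius-twisted matrix products and a Cartier operator, the device behind Christol's theorem [Ch]. The construction is modeled on the configurations of rational curves in supersingular loci [BG], but needs no algebraic geometry.

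### 2.1. Points and lines

Let $Q=2^k$ with $k\ge4$, let $q=Q^2$ and $\mathbb F=\mathbb F_q$, and let $\mathbb V\cong\mathbb F^4$ be the space of $2\times2$ matrices over $\mathbb F$. Let $\varpi$ be a variable subject to $\varpi^{\ell+1}=0$. For a power $P$ of two and a matrix $Y$, we write $Y^{[P]}$ for the result of raising all coefficients to the power $P$ while fixing $\varpi$. This operation respects sums and products.

For $u\in\mathbb F$ put

$$E_u=\binom1u\begin{pmatrix}u^Q&1\end{pmatrix},\qquad E_u'=E_u^{[Q]}=\binom1{u^Q}\begin{pmatrix}u&1\end{pmatrix}.$$

The inner factors of $E_uE'_{v}$ and $E'_uE_{v}$ are $(u+v)^Q$ and $u+v$. So an alternating product of these matrices vanishes exactly when two consecutive indices agree.

Define the $4\times4$ matrices

$$\mathsf a(X)=\begin{pmatrix}I&\varpi X\\0&I\end{pmatrix},\qquad \mathsf b(X)=\begin{pmatrix}I&0\\\varpi X&I\end{pmatrix},\qquad g_u(z)=I+\varpi\begin{pmatrix}0&zE_u\\z^QE'_u&0\end{pmatrix}.$$

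Since $E_uE_u'=E_u'E_u=0$, we have

$$g_u(z)=\mathsf a(zE_u)\mathsf b(z^QE_u')=\mathsf b(z^QE_u')\mathsf a(zE_u),\qquad g_u(z)g_u(z')=g_u(z+z').\tag{2.1}$$

Let $\Gamma=GL_4(\mathbb F[\varpi])$, a finite group. The *points* are the elements of $\mathbb V\times\Gamma$, and the *lines* are the sets

$$\{(Z+tE_u,\ \gamma g_u(t)):t\in\mathbb F\}.$$

Each line has $q$ points, and each point lies on $q$ lines, one for each $u$.

**Lemma 2.2.** *The incidence graph of points and lines has girth greater than $2\ell$.*

*Proof.* A cycle of length $2j$ gives $g_{u_1}(t_1)\cdots g_{u_j}(t_j)=I$, with all $t_i\ne0$ and $u_i\ne u_{i+1}$. The coefficient of $\varpi^j$ in the product has a block which is a nonzero multiple of $E_{u_1}E'_{u_2}E_{u_3}\cdots\neq0$. Hence $j>\ell$. ∎

### 2.2. Functions of low degree

A function has *degree at most $d$ on a line* if its restriction agrees with a polynomial of degree at most $d$ in the parameter $t$.

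**Lemma 2.3.** *For every $Z_*\in\mathbb V$ and $F:\Gamma\to\mathbb F$, there is a function $c:\mathbb V\times\Gamma\to\mathbb F$ with $c(Z_*,\cdot)=F$ which has degree at most $6Q+3$ on every line.*

*Proof.* Represent $F$ by a polynomial in the $16(\ell+1)$ coefficients of its argument. Choose a power $P\ge q$ of $q$ with $P>Q\deg F$. Let $Z$ be a $2\times2$ matrix of indeterminates, and set

$$X=Z^{[q]}-Z,\qquad M=\mathsf a(X)\,\mathsf b(X^{[Q]}),\qquad N=\big(MM^{[q]}M^{[q^2]}\cdots M^{[P/q]}\big)^{-1}.$$

The coefficients of $N$ lie in the polynomial ring $\mathbb F[Z]$. Define an $\mathbb F$-linear map $\mathsf C$ on this ring by $\mathsf C(Z^{Pi+j})=Z_*^{\,j}Z^i$, for multi-indices $i\ge0$ and $j\in\{0,\dots,P-1\}^4$. Then

$$\mathsf C(f^Ph)=f\,\mathsf Ch,\qquad \deg\mathsf Ch\le(\deg h)/P,\qquad(\mathsf Ch)(Z_*)=h(Z_*).\tag{2.2}$$

Let $c(\cdot,\gamma)$ be the function on $\mathbb V$ given by the polynomial $\mathsf C[F(\gamma N)]$. At $Z_*$ we have $X=0$ and $N=I$, so $c(Z_*,\gamma)=F(\gamma)$.

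Now fix the line through $(Z_0,\gamma)$ with index $u$, and drop $u$ from the notation. Choose affine coordinates $(z,w_1,w_2,w_3)$ over $\mathbb F$ such that $Z=Z_0+zE+W$, with $W$ linear in $w$. Put $\xi=W^{[q]}-W$. Then $X=(z^q-z)E+\xi$, so $M=\mathsf a(\xi)\,g(z^q-z)\,\mathsf b(\xi^{[Q]})$. By (2.1),

$$Y:=g(z)Mg(z^q)^{-1}=\big[\mathsf b(z^QE')\,\mathsf a(\xi)\,\mathsf b(z^QE')^{-1}\big]\big[\mathsf a(z^qE)\,\mathsf b(\xi^{[Q]})\,\mathsf a(z^qE)^{-1}\big].$$

A nonconstant monomial $z^iw^j$ in the first bracket has $i\le2Q$ and $|j|\ge1$. In the second bracket it has $i\le2q$ and $|j|\ge Q$. The same holds for the inverses of the brackets. So $Y^{\pm1}$ has coefficients in the ring

$$\mathcal R=\operatorname{span}\{z^iw^j:\ i\le2Q|j|\}.$$

The product $YY^{[q]}\cdots Y^{[P/q]}$ telescopes to $g(z)N^{-1}g(z^P)^{-1}$. Its inverse $U$ has coefficients in $\mathcal R$, and

$$g(z^P)N=Ug(z).\tag{2.3}$$

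Let $h=F(\gamma Ug(z))$. Every monomial $z^iw^j$ of $h$ has $i\le 2Q|j|+Q\deg F<2Q|j|+P$. For $t\in\mathbb F$ we have $g(t)\equiv g(z^P)$ modulo $(z-t)^P$. By (2.3), $F(\gamma g(t)N)\equiv h$ modulo $(z-t)^P$, and then (2.2) gives

$$c(Z_0+tE,\gamma g(t))=(\mathsf Ch)\big|_{z=t,\,w=0}.$$

The polynomial $h$ does not depend on $t$. By (2.2), its monomials divisible by some $w_m^P$ contribute zero at $w=0$. The others have $|j|<3P$, and so have total degree less than $(6Q+4)P$. Their images under $\mathsf C$ have degree at most $6Q+3$. ∎

The next lemma is the digit argument for lifted codes of Guo, Kopparty and Sudan [GKS].

**Lemma 2.4.** *Let $\mathcal A$ be the space of functions $\mathbb V\to\mathbb F$ of degree at most $q-6Q-5$ on every affine line. Then $\dim\mathcal A\ge(1-\varepsilon_k)q^4$, where $\varepsilon_k=(1-2^{-12})^{\lfloor(k-1)/3\rfloor}$.*

*Proof.* The monomials $Z^e$ with $e\in\{0,\dots,q-1\}^4$ are linearly independent functions. For a fraction $1-\varepsilon_k$ of them there is $j\in\{k+3,k+6,\dots\}$ with $j<2k$ such that the binary digits in positions $j-2,j-1,j$ of all four $e_i$ vanish. We show that these monomials lie in $\mathcal A$.

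By Lucas' theorem, the restriction of $Z^e$ to a line is a combination of powers $t^{f_1+\dots+f_4}$, where the digits of $f_i$ are dominated by those of $e_i$. The exponent can be written as $f'+2^{j+1}f''+cq$, with

$$f'\le2^j-4,\qquad 2^{j+1}f''\le q-2^{j+1},\qquad c\le3.$$

On $\mathbb F$ we may replace $cq$ by $c$. The new exponent is at most $q-2^j-1\le q-8Q-1\le q-6Q-5$. ∎

*Proof of Proposition 2.1.* Choose $k$ with $\varepsilon_k\le\varepsilon$. Choose $\mathbb I\subseteq\mathbb V$ such that restriction to $\mathbb I$ is an isomorphism $\mathcal A\to\mathbb F^{\mathbb I}$. For $Z_*\in\mathbb I$, multiply the function of Lemma 2.3 by the element of $\mathcal A$ which restricts to the indicator of $Z_*$.

The product has degree at most $q-2$ on every line, so it sums to zero on every line. Over $\mathbb I$, it equals $F$ on the fiber of $Z_*$ and vanishes on the other fibers. The incidence matrix therefore has a kernel of dimension at least $|\mathbb I||\Gamma|$, and rank at most $\varepsilon q^4|\Gamma|$. Its ranks over $\mathbb F$ and $\mathbb F_2$ are equal.

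By König's theorem the incidence graph is a union of $q$ perfect matchings. Use one of them to identify lines with points. The incidence matrix becomes $I+R_1+\dots+R_{q-1}$, with permutation matrices $R_l$ on $\Omega_0=\mathbb V\times\Gamma$. A fixed point of a nonempty reduced word of length $j$ in the $R_l$ gives a noncontractible closed walk of length at most $2j$ in the incidence graph. Lemma 2.2 forces $j>\ell$. This proves the case $|A|=1$.

In general, take cyclic groups $C_s$ of order $|\Omega_0|$ for $s\in A$. Their free product is residually finite. Let $\Omega$ be a finite quotient in which every nontrivial alternating product of at most $\ell$ factors remains nontrivial. Identify each left coset of $C_s$ with $\Omega_0$, and let $R_{s,l}$ act on it as $R_l$. Then (ii) is clear.

For (i), split a reduced word into maximal subwords with a common $s$. Each subword moves every point to a different point of its $C_s$-coset. So the whole word multiplies any given point by a nontrivial alternating product of at most $\ell$ factors. ∎

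## 3. Linear models for subgroup tests

Fix a test $\mathsf T$. Put $A=A_0\cup A_0^{-1}$ and call its elements *channels*. All vectors and matrices in this section are over $\mathbb F_2$. We identify an action $\pi$ on $[N]$ with its permutation matrices $\Pi=(\Pi_s)_{s\in A}$.

**Definition 3.1.** A *linear model* consists of a finite set $\Lambda$ of *wires*, a channel $s(\lambda)$ for each wire, and a function $\theta:\mathbb F_2^\Lambda\times\mathbb F_2^\Lambda\to\mathbb Q_{\ge0}$. Given $N\times N$ matrices $M=(M_s)_{s\in A}$ and *shifts* $v_\lambda\in\mathbb F_2^N$, let

$$Z_\theta(M,v)=\sum_{a\in(\mathbb F_2^N)^\Lambda}\ \prod_{i=1}^N\theta\big(a(i),b(i)\big),\qquad b_\lambda=M_{s(\lambda)}a_\lambda+v_\lambda .$$

We call $a_\lambda$ the input and $b_\lambda$ the output of the wire $\lambda$.

The *product* of two models has the disjoint union of their wires and the product of their weights. Its partition function is the product of theirs.

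**Proposition 3.2.** *From $\mathsf T,\alpha,\delta$ one can compute a linear model with $\theta>0$, and a rational $\varepsilon>0$, such that the following hold.*

*(a) If $\operatorname{val}(\mathsf T)\le\alpha$, then $Z_\theta(M,v)\le1$ for all $N$, $M$ and $v$.*

*(b) If $\operatorname{val}(\Pi)\ge\alpha+\delta/2$ and $\operatorname{rank}(M_s-\Pi_s)\le\varepsilon N$ for all $s$, then $Z_\theta(M,0)\ge e^N$.*

### 3.1. Almost multiplicative matrices

We use two known results on tensors.

**(F1)** *Slice rank is at most a constant times analytic rank* ([CM]; see also [AKZ, La]). There is an absolute constant $C_0\ge1$ with the following property. If a bilinear map $B:\mathbb F_2^N\times\mathbb F_2^N\to\mathbb F_2^N$ vanishes on a fraction at least $2^{-r}$ of its domain, then there are subspaces $U_1,U_2,U_3$ of codimension at most $C_0r$ such that $\langle B(x,x'),c\rangle=0$ on $U_1\times U_2\times U_3$.

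**(F2)** *The splitting theorem* [LP]. Let $x_i\otimes y_i\otimes z_i$, $1\le i\le n$, be nonzero product tensors over a field, with $n\ge2$. Let $d_1,d_2,d_3$ be the dimensions of the spans of the three families of factors. If the tensors span a space of dimension at most $d_1+d_2+d_3-3$, they can be divided into two nonempty families whose spans intersect trivially.

Suppose such tensors sum to zero and no proper nonempty subfamily does. Then no such division exists, and their span has dimension at most $n-1$. Hence

$$d_1+d_2+d_3\le n+1.\tag{3.1}$$

Write $x\circ x'$ for the coordinatewise product. Define $\operatorname{ar}(M)$ by letting $2^{-\operatorname{ar}(M)}$ be the fraction of pairs $(x,x')$ on which

$$B_M(x,x')=M(x\circ x')-Mx\circ Mx'$$

vanishes.

**Lemma 3.3.** *If $\operatorname{ar}(M)\le r$ and $\operatorname{rank}M\ge N-r$, there is a permutation matrix $\Pi$ with $\operatorname{rank}(M-\Pi)\le31C_0r$.*

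*Proof.* Put $\rho=C_0r$ and apply (F1) to $B_M$. On $U_1\times U_2\times U_3$,

$$\sum_{i=1}^N x_i\,x'_i\,(M^{\mathsf t}c)_i+\sum_{j=1}^N(Mx)_j\,(Mx')_j\,c_j=0.\tag{3.2}$$

Regard the $2N$ terms as product tensors in $U_1^*\otimes U_2^*\otimes U_3^*$. The three families of linear forms in the second sum have ranks at least $N-2\rho$, $N-2\rho$ and $N-\rho$. So there is a set $J$ of at least $N-5\rho$ indices on which each family is linearly independent. Call the corresponding terms of the second sum *marked*.

Discard the zero terms of (3.2), and partition the rest into minimal families with sum zero. A family with $n$ terms, of which $k$ are marked, has $n\ge2$ and, by (3.1), $n\ge3k-1$. Thus $n\ge5k/2$ unless $(n,k)=(2,1)$. If $P$ families have $(n,k)=(2,1)$, then

$$2P+\tfrac52(|J|-P)\le2N,$$

which gives $P\ge5|J|-4N\ge N-25\rho$.

At most $5\rho$ of these pairs contain an unmarked term of the second sum. So for at least $N-30\rho$ indices $j$, the $j$th term of the second sum equals a nonzero term of the first sum, with index $i(j)$, and the map $j\mapsto i(j)$ is injective.

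Equal nonzero product tensors over $\mathbb F_2$ have equal factors. Hence $(Mx)_j=x_{i(j)}$ on $U_1$ for these $j$. Extend $i(\cdot)$ to a permutation and put $(\Pi x)_j=x_{i(j)}$. Then $M-\Pi$ maps $U_1$ into a space of dimension at most $30\rho$. ∎

**Lemma 3.4.** *There is a linear model $\theta_1$ with $Z_{\theta_1}(\Pi,0)=1$ for every action $\Pi$, and with the following property. For every $M$ there are $r\ge0$ and an action $\Pi$ such that*

$$\max_s\operatorname{rank}(M_s-\Pi_s)\le32C_0r,\qquad\max_vZ_{\theta_1}(M,v)\le2^{-r}.$$

*Proof.* For each $s\in A_0$ we use two models, and let $\theta_1$ be the product of them all.

The first has three wires of channel $s$ and weight $\frac14\mathbf 1\{a_3=a_1a_2,\ b_3=b_1b_2\}$. Its partition function is the fraction of pairs $(x,x')$ satisfying

$$B_{M_s}(x,x')+v_1\circ M_sx'+v_2\circ M_sx=v_1\circ v_2+v_3.$$

An affine system has no more solutions than its homogeneous part. Applying this first in $x'$ and then in $x$ bounds the fraction by $2^{-\operatorname{ar}(M_s)}$.

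The second has one wire of channel $s$, one of channel $s^{-1}$, and weight $\frac12\mathbf 1\{a_2=b_1,\ b_2=a_1\}$. Its partition function is at most $2^{-r_s}$, where $r_s=\operatorname{rank}(M_{s^{-1}}M_s-I)$. Both partition functions equal $1$ at $(\Pi,0)$.

Let $r=\sum_{s\in A_0}(\operatorname{ar}(M_s)+r_s)$. Since $\operatorname{rank}M_s\ge N-r_s$, Lemma 3.3 provides $\Pi_s$ for $s\in A_0$. Finally,

$$\operatorname{rank}(M_{s^{-1}}-\Pi_s^{-1})=\operatorname{rank}(M_{s^{-1}}\Pi_s-I)\le r_s+31C_0r.\qquad∎$$

### 3.2. Encoding the test

Put $L=2|\mathcal W|+1$. Let $k$ be a positive integer such that $k\alpha/2$ and all values of $kf/2$ are integers. We protect the test against shifts by an encoding in the spirit of algebraic manipulation detection codes [CDFPW].

**Lemma 3.5.** *There is a linear model $\theta_2$ such that, for every action $\Pi$ and all $v$,*

$$Z_{\theta_2}(\Pi,v)\le\big(L^2\,2^{k+k\operatorname{val}(\Pi)/2}\big)^N,\qquad Z_{\theta_2}(\Pi,0)\ge\big(2^{k-1+k\operatorname{val}(\Pi)/2}\big)^N.$$

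*Proof.* Call a vector in $(\mathbb F_2^k)^L$ *colored* if exactly one of its $L$ blocks is nonzero. The position of that block is its color.

Each index $i$ holds a vector $y(i)\in(\mathbb F_2^k)^L$, formed by the inputs of $kL$ wires whose outputs are ignored. For each $w\in\mathcal W$ we send $y$ successively through the letters of $w$. This uses $kL$ new wires per letter, and the weight requires the input of each stage to equal the output of the preceding one. Thus $y$ determines all inputs. The final output is $y^w=\pi(w)y+v^w$, where $v^w$ depends only on $\Pi$ and $v$.

The weight at $i$ further requires that $y(i)$ be colored, and that each $y^w(i)$ either equal $y(i)$ or be colored with a different color. Subject to these requirements, it equals $2^{kf(K_i)/2}$, where $K_i=\{w:y^w(i)=y(i)\}$.

For the lower bound, join $i$ to $\pi(w)i$ whenever these differ and $w\in\mathcal W$. This graph has degrees less than $L$, so it has a proper $L$-coloring. Each of the $(2^k-1)^N$ choices of $y$ with these colors has weight $2^{kN\operatorname{val}(\Pi)/2}$.

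For the upper bound, call $i$ *dishonest* if $K_i\ne\{w:\pi(w)i=i\}$, and choose a word $w$ witnessing this. There are two cases.

1. If $w\in K_i$ and $\pi(w)i\ne i$, then $y(i)=y(j)+v^w(i)$, with $j=\pi(w)^{-1}i\ne i$.
2. If $w\notin K_i$ and $\pi(w)i=i$, then $y(i)$ and $y(i)+v^w(i)$ have different colors. So $y(i)$ is determined by its color and by $v^w(i)$.

Fix the colors, the set $D$ of dishonest indices, and the witnesses. There are at most $L^{2N}$ choices. Draw the edge $ij$ for each equation of the first kind. On each connected component, $y$ has at most $2^k$ possible values, and at most one if the component contains an index of the second kind. A component with a dishonest index either contains an index of the second kind or has at least two vertices. So there are at most $2^{k(N-|D|/2)}$ choices of $y$. Each has weight at most $2^{k(N\operatorname{val}(\Pi)+|D|)/2}$, which proves the bound. ∎

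*Proof of Proposition 3.2.* Choose $k$ as above with $2^{k\delta/4}\ge32L^2$. Let $n_2$ be the number of wires of $\theta_2$. Let $\theta_3$ be the product of $\theta_2$ with $\lceil32C_0n_2\rceil$ copies of $\theta_1$, multiplied by the constant $2^{-k-k\alpha/2-1}L^{-2}$. With $\Lambda$ its set of wires, put $\theta=\theta_3+2^{-|\Lambda|-1}$.

(a) Given $M$, take $r$ and $\Pi$ from Lemma 3.4. On each wire, $(M_s-\Pi_s)a_\lambda$ takes at most $2^{32C_0r}$ values. Absorbing these values into the shifts gives

$$Z_{\theta_2}(M,v)\le2^{32C_0rn_2}\max_{v'}Z_{\theta_2}(\Pi,v').$$

The copies of $\theta_1$ cancel the first factor. By Lemma 3.5, $Z_{\theta_3}(M,v)\le2^{-N}$ for all $N$, $M$ and $v$.

Now expand $Z_\theta$ according to the set $D$ of indices at which the added constant is used, and fix the inputs on $D$. What remains is a partition function of $\theta_3$ on $[N]\setminus D$, with principal submatrices of $M$ and new shifts. Hence

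$$Z_\theta(M,v)\le\sum_{D\subseteq[N]}2^{-|D|}\,2^{-(N-|D|)}=1.$$

(b) Lemmas 3.4 and 3.5 give $Z_\theta(\Pi,0)\ge(2^{k\delta/4-2}L^{-2})^N\ge8^N\ge e^{2N}$.

Let $D_s$ index a basis of the columns of $M_s-\Pi_s$, so that $|D_s|\le\varepsilon N$. Any input $a_\lambda$ of channel $s$ can be altered on $D_s$ to a vector $a'_\lambda$ with $M_sa'_\lambda=\Pi_sa'_\lambda$. The map $a\mapsto a'$ is at most $2^{|\Lambda|\varepsilon N}$-to-one. It changes inputs or outputs only at indices in $\bigcup_s(D_s\cup\pi(s)D_s)$. Therefore

$$Z_\theta(M,0)\ge e^{-C\varepsilon N}Z_\theta(\Pi,0),\qquad C=|\Lambda|\log2+2|A|\log\frac{\max\theta}{\min\theta}.$$

Take $\varepsilon\le1/C$. ∎

## 4. The specification

### 4.1. Preliminaries

A homogeneous interaction does not distinguish the edges at a vertex. We will distinguish them by the neighborhoods of their other endpoints.

Let $\mathcal K_0$ be a single point. Let $\mathcal K_r$ be the set of nonnegative integer vectors indexed by $\mathcal K_{r-1}$ with sum at most $\Delta$. In a graph with degrees at most $\Delta$, define the *types* $\tau_v^r\in\mathcal K_r$ recursively by

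$$\tau_v^r(c)=|\{u\in\partial v:\tau_u^{r-1}=c\}|.$$

**Lemma 4.1.** *The $\mu$-probability $\delta_r$ that two neighbors of the root have the same type $\tau^r$ tends to zero as $r\to\infty$.*

*Proof.* By induction, $\tau_u^r$ determines the number of walks of length $r$ from $u$. Let $u,u'$ be distinct neighbors of the root. The vertex $u$ has at least $2^{r-1}$ descendants at distance $r-1$. Condition on all degrees at distance at most $r$ from the root, except the degrees of these descendants.

This fixes $\tau_{u'}^r$. The number of walks from $u$ is then a constant plus a sum of at least $2^{r-1}$ independent variables with the nonconstant law $\hat p$. By the local limit theorem it takes any given value with probability $O(2^{-r/2})$. ∎

Given $R\ge1$, let $\mathcal K=\prod_{r\le R}\mathcal K_r$ and $\tau_v=(\tau_v^r)_{r\le R}$. Each spin will contain a *claim* $\kappa_v\in\mathcal K$ about $\tau_v$. Put

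$$\mathcal E(\underline\kappa)=\sum_{r=1}^R(2\Delta^2+1)^{R-r}\mathcal E_r(\underline\kappa),\qquad \mathcal E_r(\underline\kappa)=\sum_v\Big[\|\kappa_v^r\|_2^2-2\sum_{u\in\partial v}\kappa_v^r(\kappa_u^{r-1})\Big].$$

This is a sum of homogeneous vertex terms and symmetric edge terms, all with integer values.

**Lemma 4.2.** *On a graph with degrees at most $\Delta$, if $\underline\kappa$ differs from $\underline\tau$ at exactly $n'<\infty$ vertices, then $\mathcal E(\underline\kappa)-\mathcal E(\underline\tau)\ge n'$.*

*Proof.* Let $n_r$ count the vertices with $\kappa_v^r\ne\tau_v^r$, so that $n_0=0$. If each $\kappa_u^{r-1}$ is replaced by $\tau_u^{r-1}$, the bracket becomes $\|\kappa^r_v-\tau^r_v\|_2^2-\|\tau_v^r\|_2^2$. Each replacement changes at most $\Delta$ terms, by at most $2\Delta$ each. Hence

$$\mathcal E_r(\underline\kappa)-\mathcal E_r(\underline\tau)\ge n_r-2\Delta^2n_{r-1}.$$

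In the weighted sum of these inequalities, every $n_r$ with $r\geq1$ has coefficient at least one. ∎

**Lemma 4.3.** *There are a rational $c>0$ and deterministic graphs $G'_n\to_{lwc}\mu$ with degrees at most $\Delta$ such that, for every $g:V(G_n')\to\{0,\pm1\}$, at least $c|\operatorname{supp}g|$ edges $(uv)$ have $g_u+g_v\ne0$.*

*Proof.* Consider the configuration model on $n$ vertices, with degrees in $\{3,\dots,\Delta\}$ whose empirical law tends to $p$. It converges locally to $\mu$ in probability, and is simple with probability bounded away from zero. With high probability, every vertex set $U$ has at least $c_1\min(|U|,n-|U|)$ outgoing edges, for a constant $c_1>0$ [BKW, Lemma 5.3].

Let $e\ge3n/2$ be the number of edges, and fix signs on the vertices. Expose the pairing one edge at a time, always starting from a half-edge whose sign is in the majority among the unpaired ones. When $2i$ half-edges remain, the partner has the opposite sign with probability at most $i/(2i-1)$. So the probability of at most $c_2e$ monochromatic edges is

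$$O\Big(\sqrt e\,\binom e{\lfloor c_2e\rfloor}2^{-(1-c_2)e}\Big).$$

For small $c_2>0$ this is $o(2^{-n})$. Thus, with high probability, every choice of signs leaves at least $c_2n$ monochromatic edges.

Fix a sequence of realizations with all these properties. For $U=\operatorname{supp}g$, the number of edges in the statement is at least $c_1\min(|U|,n-|U|)$, and also at least $c_2n-\Delta(n-|U|)$. One of these is at least a constant multiple of $|U|$. ∎

### 4.2. Spins and weights

Take $\theta$ and $\varepsilon$ from Proposition 3.2, and then $q$ from Proposition 2.1. Put $d=2(|A|(q-1)-1)$. Let $\mathsf H$ be the cycle on $d$ vertices with every second edge doubled. It is cubic and bipartite. Fix a proper coloring of its edges by $1,2,3$, a root, and a spanning tree. Exactly $|A|(q-1)$ edges lie outside the spanning tree. Orient them, and name them by the pairs $(s,l)$ with $s\in A$ and $1\le l<q$.

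Set

$$z=\frac1{50\Delta^2},\qquad\gamma=\frac z{4+2d\Delta^3},$$

and choose an integer $K\ge\Delta d\,(5+\log(1/\gamma))$. Let $\Theta$ be the product of $K$ copies of $\theta$. From now on $\Lambda$ is the set of wires of $\Theta$.

A *record* is an element $Y=(a,b^1,\dots,b^{q-1})$ of $\mathcal Y=(\mathbb F_2^\Lambda)^q$. Define a symmetric relation $(x,Y)\sim_j(x',Y')$ on $V(\mathsf H)\times\mathcal Y$ as follows. We require that an edge of color $j$ join $x$ and $x'$. If it belongs to the spanning tree, we require $Y=Y'$. If it is the edge $(s,l)$, we require that $b^l_\lambda$ at its head equal $a_\lambda$ at its tail, for every wire $\lambda$ of channel $s$.

A spin is a pair $(\kappa,y)$, where $\kappa\in\mathcal K$ is a claim and $y$ is one of the following.

- The *ground state* $*$, with sign $0$ and weight $\omega=1$.
- An *idle state* $+$ or $-$, with that sign and weight $\omega=\gamma$.
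- A *cell* $(x,Y,c_1,c_2,c_3)$, with *label* $x\in V(\mathsf H)$, record $Y$, and distinct *ports* $c_j\in\mathcal K_{R-1}$ satisfying $\kappa^R(c_j)=1$. Its sign is $\pm1$ according to the side of $\mathsf H$ containing $x$. Its weight is $\omega=\gamma\,\Theta(a,\sum_lb^l)$ if $x$ is the root, and $\omega=\gamma$ otherwise.

A pair of spins $(\kappa,y),(\kappa',y')$ is *legal* if their signs sum to zero and the following condition holds in both directions:

> If $y=(x,Y,c_1,c_2,c_3)$ is a cell and $(\kappa')^{R-1}=c_j$, then $y'=(x',Y',c'_1,c'_2,c'_3)$ is a cell, $\kappa^{R-1}=c'_j$, and $(x,Y)\sim_j(x',Y')$.

For each claim there are at most $3+d\Delta^3|\mathcal Y|$ values of $y$. This bound does not depend on $R$, which allows us to choose $R$ last. Put

$$m=(3+d\Delta^3|\mathcal Y|)\max(1,\max\Theta),\qquad C=\Delta^{2d+1}.$$

With $c$ from Lemma 4.3, choose a rational $\eta\in(0,1)$, and then $R\ge2$, such that

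$$4\eta^{1/2}m^C\le z,\qquad\eta^cm\le1,\qquad\delta_{R-1}\log(m\eta^{-3})<1.\tag{4.1}$$

The specification gives a configuration the weight

$$\Big(\frac\eta{|\mathcal K|}\Big)^{\mathcal E(\underline\kappa)}\ \eta^{\#\{\text{illegal edges}\}}\ \prod_v\omega(y_v).\tag{4.2}$$

This has the form (1.1), with positive rational $\psi$ and $\bar\psi$. All the choices are effective, since $C_0$ and $c$ are fixed constants and each $\delta_r$ is a computable rational.

On a graph with degrees at most $\Delta$, the *ground configuration* is $\sigma^*_v=(\tau_v,*)$. We measure all weights relative to its weight, and define

$$\phi_0=\mathbb E_\mu\Big[\log\bar\psi(\sigma_o^*)+\frac12\sum_{j\in\partial o}\log\psi(\sigma^*_o,\sigma^*_j)\Big].$$

This is an explicit finite sum.

### 4.3. The Peierls bound

For a finite connected vertex set $S$, let $\zeta(S)$ be the total relative weight of the configurations that differ from $\underline\sigma^*$ exactly on $S$.

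**Proposition 4.4.** *If $\operatorname{val}(\mathsf T)\le\alpha$, then $\zeta(S)\le z^{|S|}$ in every graph with degrees at most $\Delta$.*

*Proof.* Call a vertex of $S$ *bad* if its claim is false or it lies on an illegal edge, and *good* otherwise. A good vertex has nonzero sign. Its neighbors therefore have nonzero sign too, and lie in $S$.

Suppose a good cell has only good neighbors. Then for each $j$ exactly one neighbor has type $c_j$. That neighbor is a cell, the relation $\sim_j$ holds, and its own $j$th port leads back. So, away from bad vertices, paths in $\mathsf H$ lift uniquely by following ports.

Fix the set $B$ of bad vertices. Fix also the spins of the good vertices, except for their records. This leaves at most $2+d\Delta^3$ choices per good vertex.

Call a cell *deep* if its label is the root and all vertices within distance $d$ of it are good. Lifting the spanning tree of $\mathsf H$ from a deep cell gives a set of $d$ cells, which we call a *block*. Distinct blocks are disjoint, by uniqueness of lifts. Every cell at distance greater than $2d$ from $B$ lies in a block, as one sees by lifting the tree path from its label to the root. Thus the bad vertices and the cells outside blocks number at most $C|B|$ in total.

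Fix the spins of these vertices, and number the blocks $1,\dots,N$. All cells of block $i$ have a common record $(a(i),b^1(i),\dots,b^{q-1}(i))$. For a wire $\lambda$ of channel $s$, the bit $b_\lambda^l(i)$ equals the bit $a_\lambda$ of the cell at the tail of the lifted edge $(s,l)$ entering block $i$. That cell either lies in a block or has a fixed spin. So the inputs $a(i)$ determine the records, and

$$\sum_lb^l_\lambda=M_{s(\lambda)}a_\lambda+v_\lambda.$$

Here $M_s(i,i')$ counts modulo two the lifted edges $(s,l)$ from block $i'$ to block $i$, and $v$ is determined by the fixed spins. By Proposition 3.2(a), the sum over the block records of the product of their factors $\Theta$ is at most $Z_\Theta(M,v)\le1$.

It remains to sum over what was fixed. Each good vertex carries a factor $\gamma$. The states and remaining weights of the bad vertices and of the cells outside blocks contribute at most $m^{C|B|}$.

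By Lemma 4.2, each false claim costs a factor $\eta/|\mathcal K|$, or at most $\eta$ after summing over false claims. Each bad vertex with a true claim can be charged $\eta^{1/2}$ from an illegal edge. Therefore

$$\zeta(S)\le\sum_{B\subseteq S}\big((2+d\Delta^3)\gamma\big)^{|S|-|B|}\big(2\eta^{1/2}m^C\big)^{|B|}\le\Big(\frac z2+\frac z2\Big)^{|S|}.\qquad∎$$

## 5. The free energy

### 5.1. Verification of the Bethe prediction

*Proof of Theorem 1.7(a).* *Step 1: the limit exists.* Consider a graph with degrees at most $\Delta$. For a finite vertex set $U$, let $Z_U$ be the total relative weight of the configurations equal to $\underline\sigma^*$ off $U$, and let $\nu_U$ be the corresponding probability measure. Then $Z_U$ is the sum of $\prod\zeta(S_i)$ over families of pairwise disjoint and nonadjacent connected sets $S_i\subseteq U$.

A vertex lies in at most $(e\Delta)^k$ connected sets of size $k$. By Proposition 4.4, the sum of $\zeta(S')e^{2|S'|}$ over the sets $S'$ meeting or adjacent to $S$ is at most

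$$(\Delta+1)|S|\sum_{k\ge1}(e^3\Delta z)^k\le|S|.$$

This is the hypothesis of the Kotecký–Preiss theorem [KP]. Grouping clusters by their union, that theorem gives

$$\log Z_U=\sum_{S\subseteq U}u(S),\qquad\sum_{S\ni v}|u(S)|e^{|S|}\le1.\tag{5.1}$$

Here $S$ ranges over finite connected sets, and $u(S)$ depends only on the $(R+2)$-neighborhood of $S$.

The function $v\mapsto\sum_{S\ni v}u(S)/|S|$ is thus a uniform limit of bounded local functions. So, along any $G_n\to_{lwc}\mu$ with degrees at most $\Delta$,

$$\mathbb E\phi(G_n)\to\phi:=\phi_0+\mathbb E_\mu\sum_{S\ni o}\frac{u(S)}{|S|}\le\phi_0+1.\tag{5.2}$$

For a general sequence, delete all edges at vertices of degree greater than $\Delta$. By uniform integrability this removes $o(|V(G_n)|)$ edges in expectation. Since $\psi>0$, (5.2) still holds.

*Step 2: a fixed point attains $\phi$.* Let $T_{x\to y}$ be the component of $x$ after the edge $(xy)$ is deleted from $T$. We claim that the law of $\sigma_x$ under $\nu_U$ has a limit $\hat h_{x\to y}$ as $U\uparrow T_{x\to y}$.

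Indeed, for $\sigma\ne\sigma_x^*$, the probability $\nu_U(\sigma_x=\sigma)$ is a sum over connected sets $S$ with $x\in S\subseteq U$. The term for $S$ is the part of $\zeta(S)$ with $\sigma_x=\sigma$, multiplied by $Z_{U\setminus(S\cup\partial S)}/Z_U$. This ratio is at most one, and converges by (5.1). Dominated convergence proves the claim.

Set $h_{x\to y}(\sigma)=\hat h_{x\to y}(\sigma)/\psi(\sigma,\sigma_y^*)$. Decomposing $U$ into the branches at $x$ shows that $h$ satisfies (1.3). These messages are not normalized, but this does not affect (1.4). Rescaling them by factors $c_{xy}$ with bounded logarithms changes the integrand by $\frac12\sum_j\log(c_{jo}/c_{oj})$, which has mean zero by mass transport.

Letting $U\uparrow T$ and using (5.1), we find

$$\Phi^{\rm vx}-\log\bar\psi(\sigma_o^*)=\lim\log\frac{Z_U}{Z_{U\setminus o}}=\sum_{S\ni o}u(S),$$

$$\Phi^{(oj)}+\log\psi(\sigma_o^*,\sigma_j^*)=\lim\log\frac{Z_U}{Z_{U\cap T_{o\to j}}Z_{U\cap T_{j\to o}}}=\sum_{S\ni o,j}u(S).$$

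Consequently

$$\Phi_\mu(\mathbf h)=\phi_0+\mathbb E_\mu\sum_{S\ni o}u(S)\Big(1-\frac{\deg_S(o)}2\Big).$$

By mass transport, the last factor may be replaced by its average over the vertices of $S$. Since $S$ is a tree, this average is $1/|S|$. Thus $\Phi_\mu(\mathbf h)=\phi$.

*Step 3: no point of $\mathcal H_{\rm loc}$ exceeds $\phi$.* For a finite graph $G$, let $\Phi(G)$ be the maximum, over consistent vertex and edge marginals on $G$, of the vertex average of the bracket in (1.2). Vontobel's theorem [Vo] states that

$$\Phi(G)=\limsup_{k\to\infty}\frac1{k|V(G)|}\log\mathbb E Z_{\tilde G},$$

where $\tilde G$ is a uniformly random $k$-fold cover of $G$. In particular, $\Phi(G)$ is at most the supremum of $\phi$ over covers of $G$. Any sequence of covers of the graphs $G'_n$ of Lemma 4.3 also converges locally to $\mu$. By Step 1,

$$\limsup_n\Phi(G'_n)\le\phi.\tag{5.3}$$

Given $\mathbf h\in\mathcal H_{\rm loc}$, replace $\bar h_x$ and $\mathbf h_{xy}$ by their conditional expectations given the $r$-neighborhoods of $x$ and of $(xy)$. These converge in mean to the original marginals as $r\to\infty$. Transfer them to $G_n'$, choosing arbitrary marginals at the $o(n)$ places whose neighborhoods do not occur in $T$.

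Then replace each edge marginal by a coupling of its two vertex marginals. This can be done with a total variation change at most the sum of the two marginal discrepancies. The average change tends to zero as $n\to\infty$ and then $r\to\infty$. The terms of (1.2) are uniformly continuous, so $\Phi_\mu(\mathbf h)\le\liminf_n\Phi(G_n')$.

With (5.3) and Step 2, this gives $\phi=\Phi_\mu^{\rm Bethe}=\max_{\mathcal H_{\rm loc}}\Phi_\mu$. ∎

### 5.2. Two graph sequences

We first show that a cubic graph of large girth can be placed inside a graph with local limit $\mu$.

**Lemma 5.1.** *Let $G_n^0$ be bipartite cubic graphs with girth tending to infinity. There are bipartite graphs $G_n\supseteq G^0_n$ with degrees at most $\Delta$, such that $|V(G_n)|=\Delta|V(G_n^0)|$ and $G_n\to_{lwc}\mu$.*

*Proof.* Add $(\Delta-1)|V(G_n^0)|$ new vertices, half on each side. Assign independent degrees, with law $\hat p$ at old vertices and law $p'=(\Delta p-\hat p)/(\Delta-1)$ at new ones. This is a probability vector because $\hat p\le\Delta p/3$. The overall degree law is $p$.

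Give each vertex as many free half-edges as it needs to reach its degree, and match these uniformly across the two sides. Discard the surplus half-edges and any new edge that repeats another edge. These form a vanishing fraction in probability.

Explore a ball around a uniform vertex. With high probability no cycle is found. Crossing an edge of $G_n^0$ reveals an independent degree with law $\hat p$. Crossing a new edge reveals the degree $k$ with asymptotic probability proportional to

$$(k-3)\hat p_k+(\Delta-1)kp'_k=\Delta kp_k-3\hat p_k,$$

which is proportional to $\hat p_k$. In either case the new degree has asymptotic law $\hat p$ given the past of the exploration. The same argument applies jointly to two independent roots. Hence the empirical law of balls converges in probability to that of $\mu$, and we may fix a sequence of realizations. ∎

*Proof of Theorem 1.7(b).* *The upper sequence.* Choose an action $\Pi^0$ on $[N_0]$ with value at least $\alpha+\delta/2$. For each $\ell$ take $\Omega$ and $R_{s,l}$ from Proposition 2.1. On the $N=N_0|\Omega|$ points of $[N_0]\times\Omega$, define

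$$\Pi_s=\Pi^0_s\otimes I,\qquad P_{s,l}=\Pi_s^0\otimes R_{s,l},\qquad M_s=\sum_lP_{s,l}.$$

Then $\operatorname{val}(\Pi)=\operatorname{val}(\Pi^0)$, and $M_s-\Pi_s=\Pi_s^0\otimes(I+\sum_lR_{s,l})$ has rank at most $\varepsilon N$. By Proposition 3.2(b),

$$Z_\Theta(M,0)\ge e^{KN}.\tag{5.4}$$

Let $G^0$ be the $N$-fold cover of $\mathsf H$ in which the spanning tree lifts trivially and the edge $(s,l)$ lifts by $P_{s,l}$. A cycle of length at most $\ell$ in $G^0$ would give a nonempty reduced word of length at most $\ell$ in the $P_{s,l}$ with a fixed point. Proposition 2.1(i) excludes this. Let $\ell\to\infty$, and extend $G^0$ by Lemma 5.1 to a graph $G$ on $n=\Delta dN$ vertices.

Call a vertex of $G^0$ *ambiguous* if two of its neighbors in $G$ have the same type $\tau^{R-1}$. The number $n'$ of ambiguous vertices is at most $(\delta_{R-1}+o(1))n$.

Each choice of inputs $a$ defines a configuration on $G$ as follows. All claims are true. An unambiguous vertex $(x,i)$ of $G^0$ is a cell with label $x$. Its ports are the types of its three neighbors in $G^0$. Its record is $(a(i),b^1(i),\dots,b^{q-1}(i))$, where $b_\lambda^l=P_{s(\lambda),l}\,a_\lambda$. Every other vertex is idle, with the sign of its side.

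Only the edges of $G^0$ at ambiguous vertices can be illegal, and there are at most $3n'$ of them. At most $n'$ factors $\Theta$ are missing from the weight. The map from inputs to configurations is at most $|\mathcal Y|^{n'}$-to-one. So these configurations have total relative weight at least

$$\gamma^n\,(\eta^3/m)^{n'}\,Z_\Theta(M,0).$$

By (5.4), (4.1) and the choice of $K$,

$$\liminf\phi(G)\ge\phi_0+\frac K{\Delta d}-\log\frac1\gamma-1\ge\phi_0+4.$$

*The lower sequence.* Take $G_n'$ from Lemma 4.3. Fix the claims and the signs $g$. The sum over the remaining data of the last two factors in (4.2) is at most $(m\eta^c)^{|\operatorname{supp}g|}\le1$. There are $3^n$ choices of $g$. By Lemma 4.2, the sum over claims of the first factor, relative to the ground configuration, is at most $(1+\eta)^n\le2^n$. Hence

$$\limsup\phi(G_n')\le\phi_0+\log6<\phi_0+2.$$

Both sequences of free energies are bounded. Passing to convergent subsequences completes the proof. ∎

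## References

[ABL] D. Airey, L. Bowen and Y. F. Lin. A topological dynamical system with two different positive sofic entropies. arXiv:1911.08272.

[AKZ] K. Adiprasito, D. Kazhdan and T. Ziegler. On the Schmidt and analytic ranks for trilinear forms. arXiv:2102.03659.

[AL] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.* 12 (2007).

[BBC] F. Bencs, M. Borbényi and P. Csikvári. Random cluster model on regular graphs. *Comm. Math. Phys.* 399 (2023).

[BCLV] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[BCV] L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[Be] R. Berger. The undecidability of the domino problem. *Mem. Amer. Math. Soc.* 66 (1966).

[BG] E. Bachmat and E. Z. Goren. On the non ordinary locus in Hilbert–Blumenthal surfaces. *Math. Ann.* 313 (1999).

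[BKW] I. Benjamini, G. Kozma and N. Wormald. The mixing time of the giant component of a random graph. *Random Structures Algorithms* 45 (2014).

[CDFPW] R. Cramer, Y. Dodis, S. Fehr, C. Padró and D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. *Eurocrypt* (2008).

[CH] V. H. Can and R. van der Hofstad. Random cluster models on random graphs. arXiv:2503.17636.

[Ch] G. Christol. Ensembles presque périodiques $k$-reconnaissables. *Theoret. Comput. Sci.* 9 (1979).

[CM] A. Cohen and G. Moshkovitz. Structure vs. randomness for bilinear maps. *Discrete Anal.* (2022).

[CPW] T. Cubitt, D. Pérez-García and M. Wolf. Undecidability of the spectral gap. *Nature* 528 (2015).

[DM] A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Ann. Appl. Probab.* 20 (2010).

[DMS] A. Dembo, A. Montanari and N. Sun. Factor models on locally tree-like graphs. *Ann. Probab.* 41 (2013), 4162–4213.

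[DMSS] A. Dembo, A. Montanari, A. Sly and N. Sun. The replica symmetric solution for Potts models on $d$-regular graphs. *Comm. Math. Phys.* 327 (2014).

[GKS] A. Guo, S. Kopparty and M. Sudan. New affine-invariant codes from lifting. *Innovations in Theoretical Computer Science* (2013).

[KP] R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103 (1986).

[La] A. Lampert. Slice rank and analytic rank for trilinear forms. arXiv:2404.19704.

[LP] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11 (2023).

[Lü] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.* 4 (1994).

[Me] A. Mészáros. On the free energy density of factor models on biregular graphs. arXiv:2011.06564.

[MR] A. Montanari and M. Ren. Free energy of Ising models under a spectral condition. arXiv:2608.06500.

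[SS] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.* 42 (2014).

[Vo] P. O. Vontobel. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inform. Theory* 59 (2013).
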